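\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{defi}[thm]{Definition}

\renewcommand{\d}{{\rm d}}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hpi}{\widehat{\pi}}
\DeclareMathOperator{\ecc}{ecc}
\DeclareMathOperator{\diff}{diff}
\DeclareMathOperator{\bias}{bias}
\DeclareMathOperator{\Var}{Var}

\title{Sharp error bounds for Wasserstein contractive adaptive increasingly rare MCMC without metric regularity}
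\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the mean squared error of adaptive increasingly rare Markov chain Monte Carlo with simultaneously Wasserstein contractive kernels. The known bound, due to Hofstadler and Rudolf, also requires metric regularity, a pair of second moment conditions on the adaptive process. We remove this requirement and allow general adaptation schedules. For Lipschitz integrands, a first moment of the targets and an $L^2\log L$ bound on the summands suffice, and the logarithm cannot be weakened. For bounded or truncated integrands, no moment condition on the process is needed. With adaptation times $k(k+1)/2$, bounded Lipschitz functions are integrated with mean squared error $O(1/n)$ as soon as the tails of the target are $O((\log r)^{-3/2})$. Matching lower bounds show that this condition is sharp. We also improve the cost bounds for doubly intractable problems.
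\end{abstract}

\section{Introduction}

Let $\pi$ be a probability measure on a Polish space $\cX$ and suppose that we wish to know the expectation
\[
\pi(h)=\int_\cX h(x)\,\pi(\d x)
\]
of a $\pi$-integrable function $h$. Adaptive Markov chain Monte Carlo (MCMC) uses a family of transition kernels $(K_z)_{z\in\cZ}$ whose invariant distributions $\pi_z$ equal or approximate $\pi$. It draws $X_{j+1}$ from $K_{Z_j}(X_j,\cdot)$, with $Z_j$ chosen on the basis of the past, and returns $\hpi_n(h)=\frac1n\sum_{j=1}^n h(X_j)$. In the adaptive increasingly rare (AIR) schemes of \cite{CLR18} the parameter changes only at prescribed times $t_1<t_2<\cdots$. We write $m$ for the number of these times up to $n$.

Hofstadler and Rudolf \cite[Theorem 3.1]{HR26} consider $t_k=k(k+1)/2$ and kernels that contract a Wasserstein distance uniformly in $z$. For $1$-Lipschitz $h$ they prove
\begin{equation}\label{eq:HR}
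\E|\hpi_n(h)-\pi(h)|^2\le \frac3n\big(\Gamma_0^2\Lambda+4\Gamma_0^2\kappa+B(m)\big).
\end{equation}
Here $\Gamma_0$ bounds the Lipschitz constants of the solutions of Poisson's equation, and $B(m)$ accounts for $\pi_z\ne\pi$. The constants $\Lambda$ and $\kappa$ are suprema of second moments of distances along the adaptive process, see Section~\ref{sec:ass}. Their finiteness is a separate hypothesis, called metric regularity. It does not follow from the contraction, as the following two situations indicate.

\begin{example}[Rapidly growing integrands]\label{ex:V}
Simultaneously $V$-uniformly ergodic kernels are contractive for the metric $(V(x)+V(y))\mathbf 1_{\{x\ne y\}}$, and every $h$ with $|h|\le V$ is $1$-Lipschitz. Metric regularity asks for bounds on $\E V(X_j)^2$, whereas the ergodicity controls only first moments of $V$. The usual remedy is to pass to $V^{1/2}$, which restricts the integrand to $|h|\le V^{1/2}$.
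\end{example}

\begin{example}[Heavy tails]
For $z\in[0,1/2]$ let $K_z(x,\cdot)$ be the law of $zx+(1-z)Y$, with $Y$ standard Cauchy. These kernels preserve the Cauchy distribution and contract by the factor $1/2$ for the Euclidean metric, yet $\Lambda=\kappa=\infty$. Here one could try a fractional power of the metric. For targets with slowly varying tails no power has a finite moment.
\end{example}

In this paper we determine what is needed besides the contraction. Our first main result, Theorem~\ref{thm:main}, covers all schedules with $t_{k+1}-t_k\to\infty$. If $\pi_z=\pi$ for all $z$ and $X_0=x_0$, it gives
\[
\big(\E|\hpi_n(h)-\pi(h)|^2\big)^{1/2}\le 5\sqrt{\frac{\Gamma(\mu^2+\min\{\kappa,\cE_n\})}{n}}+\frac{8(m+1)\Gamma\mu}{n}.
\]
Here $\Gamma$ depends only on the contraction and the schedule, $\mu$ is the first moment of $\pi$ about $x_0$, and $\cE_n$ is an averaged $L^2\log L$ moment of the summands. The constant $\Lambda$ is absent and $\kappa$ may be infinite. Our second main result, Theorem~\ref{thm:bounded}, is a two-sided estimate for bounded Lipschitz $h$ that has no moment assumption at all. These theorems have the following consequences for $t_k=k(k+1)/2$.
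\begin{itemize}
\item[1)] If $\mu<\infty$ and $h\in L^2\log L(\pi)$ is Lipschitz, truncating $h$ at level $\sqrt n$ yields mean squared error $O(1/n)$ under every adaptation rule (Corollary~\ref{cor:trunc}). Neither the truncation nor the logarithm can be dropped (Proposition~\ref{prop:sharp}).
\item[2)] If the tails of $\pi$ are $O((\log r)^{-a})$ with $a>1/2$, the mean squared error for bounded Lipschitz $h$ is $O(n^{-\min\{1,\,a-1/2\}})$. This rate is attained, and for $a\le1/2$ the worst case error need not tend to zero (Corollary~\ref{cor:tails} and Theorem~\ref{thm:lower}). So the rate $1/n$ requires $a\ge3/2$, while $a>1$ is enough without adaptation.
\item[3)] For doubly intractable problems, the cost bound $\varepsilon^{-2}\log^2(1/\varepsilon)$ of \cite{HR26} for mean squared error $\varepsilon$ improves to $\varepsilon^{-2}$. With bounded weights and refreshed auxiliary samples it improves to $\varepsilon^{-3/2}$ (Section~\ref{sec:doubly}).
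\end{itemize}

We now relate this to earlier work. Apart from \cite{HR26}, the closest result is \cite[Theorem 1]{CLR18}. It gives the order $1/n+m^2/n^2$ for polynomial schedules and $|h|\le V^{1/2}$, under simultaneous drift and minorization conditions and with a common target. Almost sure rates in the Wasserstein setting are proved in \cite{HLRR}, assuming bounded eccentricities or a common Lyapunov function. Limit theorems without error bounds can be found in \cite{LV24,BR24} and in \cite{WARY26}, where square integrable functions are treated under a global minorization. For non-adaptive contractive chains we refer to \cite{JO10,Hof26}.

The proof of \eqref{eq:HR} uses Poisson's equation, following \cite{AM06}. Under our assumptions its solutions need not be square integrable, and in Theorem~\ref{thm:bounded} the series defining them may diverge. We work instead with the sums between adaptation times, in the spirit of \cite{CLR18}. The main step is to bound the second moment of the accumulated adaptation error using only conditional first moments of the distance. Several ingredients are classical. That slow switching preserves stability is the dwell time principle of control theory \cite{HM99}. The passage from first to second moments follows the energy inequality for increasing processes, see \cite{Gar73}. The space $L^2\log L$ and the corresponding covariance inequalities are known from stationary sequences \cite{DMR94,DD03}. Truncation at level $\sqrt n$ is a standard device in robust mean estimation, see e.g.~\cite{BCL13}.

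Section~\ref{sec:prelim} introduces the setting and two elementary tools. In Section~\ref{sec:mse} we state the error bounds, discuss their sharpness and return to Example~\ref{ex:V}. Section~\ref{sec:doubly} treats doubly intractable problems. The longer proofs are given in the appendix.

\section{Preliminaries}\label{sec:prelim}

Let $\cZ$ be a measurable space, and let $(z,x)\mapsto K_z(x,\cdot)$ and $z\mapsto\pi_z$ be transition kernels into the Polish space $\cX$. All functions are assumed measurable. We set $\norm{U}_2=(\E U^2)^{1/2}$. We write $a_n\preceq b_n$ if $a_n\le Cb_n$ for a constant $C$ independent of $n$, and $a_n\asymp b_n$ if also $b_n\preceq a_n$. The same notation is used for other variables.

\subsection{Adaptive increasingly rare MCMC}

A \emph{schedule} is a sequence of integers $0=t_0<t_1=1<t_2<\cdots$. Its lags are $n_k=t_{k+1}-t_k$, and $\{t_k,\dots,t_{k+1}-1\}$ is the $k$-th \emph{epoch}.

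\begin{defi}
A sequence $(X_j,Z_j)_{j\in\N_0}$, adapted to a filtration $(\cF_j)_{j\in\N_0}$, is an \emph{AIR process} if $Z_j=Z_{t_k}$ for $t_k\le j<t_{k+1}$ and
\[
\Prob(X_{j+1}\in\cdot\mid\cF_j)=K_{Z_j}(X_j,\cdot),\qquad j\in\N_0 .
\]
\end{defi}

The rule for choosing $Z_{t_k}$ is arbitrary. For $n\in\N$ put
\[
m=m(n)=\max\{k\colon t_k\le n\},\quad I_k=\{j\le n\colon t_k\le j<t_{k+1}\},\quad L_k=|I_k| ,
\]
so that $I_1,\dots,I_m$ is a partition of $\{1,\dots,n\}$. A schedule is \emph{polynomial} if $n_k\asymp(k+1)^\beta$ for some $\beta>0$. In that case $m\asymp n^\gamma$ with $\gamma=1/(1+\beta)$. The schedule of \cite{HR26} has $n_k=k+1$ and $\gamma=1/2$.

\subsection{Wasserstein distance and contraction}

Fix a lower semi-continuous metric $\rho$ on $\cX$ and let $\norm{h}_\rho$ be the Lipschitz constant of $h$. The Wasserstein distance $W(\nu,\nu')$ is the infimum of $\E\rho(X,X')$ over all couplings $X\sim\nu$, $X'\sim\nu'$. The infimum is attained \cite[Theorem 4.1]{Vil09}. Define
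\[
\tau_d=\sup_{z\in\cZ}\,\sup_{x\ne y}\frac{W(K_z^d(x,\cdot),K_z^d(y,\cdot))}{\rho(x,y)},\qquad
\ecc_z(x)=\int_\cX\rho(x,y)\,\pi_z(\d y).
\]
We have $\tau_0=1$ and $\tau_{d+d'}\le\tau_d\tau_{d'}$, see \cite[Section 2.2]{HR26}. As there, $(K_z)_{z\in\cZ}$ is called \emph{simultaneously Wasserstein contractive} if $\pi_zK_z=\pi_z$ for all $z$, $\tau_1<\infty$, and $\tau_\ell<1$ for some $\ell\in\N$.

\begin{lem}\label{lem:smooth}
Let $(K_z)_{z\in\cZ}$ be simultaneously Wasserstein contractive. Let $s\ge0$ and $\phi(r)=\min\{r,R\}$ with $R\in(0,\infty]$. If $f$ is $\pi_z$-integrable and $|f(x)-f(y)|\le\phi(s\rho(x,y))$ for all $x,y$, then
\begin{align*}
|K_z^df(x)-K_z^df(y)|&\le\phi(s\tau_d\rho(x,y)),\\
|K_z^df(x)-\pi_z(f)|&\le\int_\cX\phi(s\tau_d\rho(x,y))\,\pi_z(\d y).
\end{align*}
\end{lem}
\begin{proof}
Couple $K^d_z(x,\cdot)$ and $K_z^d(y,\cdot)$ optimally. By invariance $K_z^d|f|$ is finite at some point, and by the coupling it is finite everywhere. Jensen's inequality for the concave function $\phi$ gives the first bound. Integrating it with respect to $\pi_z(\d y)$ gives the second.
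\end{proof}

\subsection{A covariance inequality}

The next lemma is a simple non-stationary substitute for the covariance inequality of \cite{DD03}. For $\mu>0$, $\lambda\in(0,1)$, $d\in\N_0$ and $t\ge0$ let
\begin{equation}\label{eq:Psi}
s_d=\mu\lambda^{-d/2},\qquad \chi_d(t)=t\,(t-s_d)_+,\qquad \Psi(t)=t^2\big(1+\log_+(t^2/\mu^2)\big).
\end{equation}

\begin{lem}\label{lem:cov}
Let $a,b,U,U'$ be non-negative random variables such that $a\le\E[U\mid\mathcal A]$ and $b\le\E[U'\mid\mathcal A]$ for a $\sigma$-algebra $\mathcal A$. Then, for every $d$,
\[
\E[ab]\le s_d\,\E b+\E\chi_d(U)+\E\chi_d(U').
\]
Moreover, $\sum_{d\ge0}\chi_d\le\Psi/(1-\lambda)$ and $\sum_{d\ge0}\lambda^ds_d\le2\mu/(1-\lambda)$.
\end{lem}
\begin{proof}
We have $(a-s_d)b\le\chi_d(\max\{a,b\})\le\chi_d(a)+\chi_d(b)$. Since $\chi_d$ is convex and non-decreasing, the conditional Jensen inequality proves the first claim. Next, $\chi_d(t)\le t^2\mathbf 1_{\{s_d<t\}}$, and the number of $d$ with $s_d<t$ is at most $1+\log_+(t^2/\mu^2)/\log(1/\lambda)$. The remaining claims follow from $\log(1/\lambda)\ge1-\lambda$ and $1-\sqrt\lambda\ge(1-\lambda)/2$.
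\end{proof}

\subsection{Assumptions on the AIR algorithm}\label{sec:ass}

The following is assumed for the rest of the paper.

\begin{ass}\label{ass}
The family $(K_z)_{z\in\cZ}$ is simultaneously Wasserstein contractive. In addition, $n_k\to\infty$ or $\tau_1<1$.
\end{ass}

If $\tau_1<1$, fix $\lambda\in(0,1)$ with $\lambda\ge\tau_1$. Otherwise fix $\lambda\in(\tau_\ell^{1/\ell},1)$, so that $\tau_d\lambda^{-d}\to0$. In both cases the constants
\[
c_0=\sup_{d\ge0}\tau_d\lambda^{-d},\qquad c=c_0^2\prod_{k\ge0}\max\{1,\tau_{n_k}\lambda^{-n_k}\},\qquad \Gamma=\frac{c}{1-\lambda}
\]
are finite and at least one. In the first case $c=1$ and $\Gamma=1/(1-\lambda)$.

For comparison we recall metric regularity, in the form in which it enters \cite[Theorem 3.1]{HR26}. With $\diff(z,x)=\iint\rho(y,y')^2K_z(x,\d y)K_z(x,\d y')$, it requires
\[
\Lambda=\sup_{i,j\in\N_0}\E\diff(Z_i,X_j)<\infty\quad\text{and}\quad\kappa=\sup_{i,j\in\N_0}\E\big[\ecc_{Z_i}(X_j)^2\big]<\infty .
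\]
We assume neither of these.

\section{Mean squared error bounds}\label{sec:mse}

Let $(X_j,Z_j)_{j\in\N_0}$ be an AIR process and let $h$ be $\pi$-integrable. We normalize $\norm h_\rho\le1$, and the general case follows by scaling. Put
\[
\xi_j=h(X_j)-\pi_{Z_j}(h),\quad \bar\pi_n(h)=\frac1n\sum_{j=1}^n\pi_{Z_j}(h),\quad \bias_n(h)=\norm{\bar\pi_n(h)-\pi(h)}_2 .
\]
The last quantity vanishes if $\pi_z=\pi$ for all $z$.

\subsection{Main results}

We state two theorems and then draw two corollaries. The theorems and the first corollary are proved in Appendix~\ref{app:A}.

\begin{thm}\label{thm:main}
Let $n\in\N$ and $\norm h_\rho\le1$. Let $\mu\in(0,\infty)$ satisfy $\Vert\ecc_{Z_{t_k}}(X_0)\Vert_2\le\mu$ for $0\le k\le m$. With $\Psi$ from \eqref{eq:Psi} set
\[
\cE_n=\frac1n\sum_{j=1}^n\E\Psi(|\xi_j|),\qquad \kappa_n=\max_{1\le j\le n}\E\big[\ecc_{Z_j}(X_j)^2\big],
\]
and $\Sigma_n=\mu^2+\min\{\kappa_n,\cE_n\}\in(0,\infty]$. Then
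\[
\norm{\hpi_n(h)-\pi(h)}_2\le5\sqrt{\frac{\Gamma\Sigma_n}{n}}+\frac{8(m+1)\Gamma\mu}{n}+\bias_n(h).
\]
\end{thm}

For $X_0=x_0$, any positive $\mu\ge\sup_z\ecc_z(x_0)$ is admissible, which is a first moment condition on the targets. It ensures in particular that $\xi_j$ is well defined.

\begin{rem}\label{rem:compare}
Let $t_k=k(k+1)/2$. The bias term in \eqref{eq:HR} is
\[
B(m)=\sum_{k=1}^m(k+1)\sup_{\norm g_\rho\le1}\E|\pi_{Z_{t_k}}(g)-\pi(g)|^2 ,
\]
and $\bias_n(h)^2\le B(m)/n$ by Jensen's inequality. If $0<\kappa<\infty$, we may take $\mu^2=\kappa\ge\kappa_n$. Since $m^2\le2n$, Theorem~\ref{thm:main} recovers the rate in \eqref{eq:HR} without any condition on $\Lambda$.

The constant $c$ can be large if the first epochs are short, but for this comparison it can be avoided. Let $\Gamma_0=\sum_{d\ge0}\tau_d$, which is the Lipschitz bound for Poisson's equation from \cite[Theorem 3.4]{Hof26} on which \eqref{eq:HR} rests. Inequality \eqref{eq:simple} in our proof and $(x+y)^2\le\frac32x^2+3y^2$ give \eqref{eq:HR} with the term $\Gamma_0^2\Lambda$ deleted.
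\end{rem}

For bounded integrands even first moments are unnecessary. Given $R\in(0,\infty]$, define the truncated eccentricities
\[
w_{k,d}=\int_\cX\min\{R,\,c\lambda^d\rho(X_0,y)\}\,\pi_{Z_{t_k}}(\d y)
\]
and the sums
\[
D_1=\sum_{k=0}^m\sum_{d=0}^n\norm{w_{k,d}}_2,\qquad D_2=\sum_{k=0}^m\sum_{d=0}^n(d+1)\,\E w_{k,d}.
\]
Let $v_z(L)$ be the variance of the sum of $h$ over $L$ consecutive states of a stationary Markov chain with kernel $K_z$ and marginal $\pi_z$. Set
\[
\sigma_n^2=\frac1n\sum_{k=1}^m\E\, v_{Z_{t_k}}(L_k).
\]
Thus $\sigma_n^2/n$ is the variance obtained by treating the epochs as uncorrelated stationary runs.

\begin{thm}\label{thm:bounded}
Let $\norm h_\rho\le1$ and $\sup h-\inf h\le R<\infty$. Then, for every $n\in\N$,
\[
\Big|\,\norm{\hpi_n(h)-\bar\pi_n(h)}_2-\frac{\sigma_n}{\sqrt n}\,\Big|\le\frac{4D_1+7\sqrt{RD_2}}{n},
\]
and $\sigma_n^2\le4R\max_{k\le m}\sum_{d=0}^n\E w_{k,d}$.
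\end{thm}

If $\mu$ is as in Theorem~\ref{thm:main}, then for every $R\in(0,\infty]$
\begin{equation}\label{eq:D}
D_1\le(m+1)\Gamma\mu,\qquad D_2\le(m+1)\Gamma^2\mu .
\end{equation}
For a common target with a first moment, $X_0=x_0$ and $m=o(\sqrt n)$, we therefore obtain $n\,\E|\hpi_n(h)-\pi(h)|^2=\sigma_n^2+o(1)$. This holds whether or not $Z_j$ converges.

The remainder in Theorem~\ref{thm:bounded} grows only like $\sqrt R$. This allows us to treat unbounded integrands under conditions on the targets alone.

\begin{cor}\label{cor:trunc}
Let $m\preceq\sqrt n$, $X_0=x_0$ and $\norm h_\rho\le1$. Suppose that
\[
\sup_z\ecc_z(x_0)<\infty\quad\text{and}\quad\sup_z\pi_z\big(h^2\log(e+|h|)\big)<\infty .
\]
Put $h_n=\max\{-\sqrt n,\min\{h,\sqrt n\}\}$. There is a constant $C<\infty$, independent of $n$ and of the adaptation rule, such that
\[
\norm{\hpi_n(h_n)-\pi(h)}_2\le\frac C{\sqrt n}+\bias_n(h),\qquad
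\E|\hpi_n(h)-\pi(h)|\le\frac C{\sqrt n}+\bias_n(h).
\]
\end{cor}

The second corollary concerns targets that need not have a moment of any positive order.

\begin{cor}\label{cor:tails}
Let the schedule be polynomial, $X_0=x_0$, and $h$ be bounded and Lipschitz. Suppose that, for some $a>0$,
\[
\sup_z\pi_z(\{y\colon\rho(x_0,y)>r\})\preceq(\log r)^{-a},\qquad r\ge2.
\]
Then, uniformly over all adaptation rules,
\begin{equation}\label{eq:rate}
\E|\hpi_n(h)-\bar\pi_n(h)|^2\preceq\min\big\{1,\ n^{-1}+n^{2\gamma-2}+n^{\gamma-a}\big\}.
\end{equation}
\end{cor}
\begin{proof}
As $h$ is bounded, we may assume $a>\gamma$. Splitting the integral at $\rho(x_0,y)=\lambda^{-d/2}$ shows that $w_{k,d}\preceq(d+1)^{-a}$, with a deterministic constant independent of $k$. With $g_n=\sum_{d=0}^n(d+1)^{-a}$, Theorem~\ref{thm:bounded} yields
\begin{equation}\label{eq:three}
n^2\,\E|\hpi_n(h)-\bar\pi_n(h)|^2\preceq ng_n+m^2g_n^2+m\sum_{d=0}^n(d+1)^{1-a}.
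\end{equation}
We show that the right-hand side is $\preceq n+m^2+mn^{2-a}$. Its last term is $\preceq mn^{2-a}$ if $a<2$, and $\preceq m\log(n+1)\preceq m^2$ otherwise. If $a>1$, then $g_n\preceq1$ and we are done. If $\gamma<a\le1$, then $g_n\preceq n^{1-a}\log(n+1)$. Both $ng_n$ and $m^2g_n^2$ are then $\preceq mn^{2-a}$, because $\log(n+1)\preceq m$ and $n^{\gamma-a}\log^2(n+1)\preceq1$.
\end{proof}

A non-adaptive chain is an AIR process for every schedule. Choosing $n_1,n_2,\dots$ large, we have $m=1$ and $c\le c_0^3$. For such a chain \eqref{eq:three} gives the rate $1/n$ whenever $a>1$.

\subsection{Sharpness}\label{sec:sharp}

The next theorem shows that the stronger tail condition needed in \eqref{eq:rate} is a real effect of adaptation. The proofs for this subsection are in Appendix~\ref{app:B}.

\begin{thm}\label{thm:lower}
Equip $\cX=\{2^t\colon t\in\N_0\}$ with the Euclidean metric and let $h=\mathbf 1_{\{x>1\}}$. Let $\pi$ be any distribution for which $p_t=\pi(\{2^t\})$ is positive and non-increasing in $t$. There are $\pi$-invariant kernels $K_0,K_1$ with $\tau_1\le1/2$ and the following property. Fix a polynomial schedule, and let ${\rm MSE}_n^*$ be the supremum of $\E|\hpi_n(h)-\pi(h)|^2$ over all AIR processes with these kernels and $X_0=1$. Then
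\begin{equation}\label{eq:lower}
{\rm MSE}_n^*\succeq\frac1n+\frac{m^2}{n^2}+\min\{1,\,m\,\pi(x>2^n)\}.
\end{equation}
Consequently:
\begin{enumerate}[(a)]
\item ${\rm MSE}_n^*\preceq1/n$ if and only if $\gamma\le1/2$ and $\pi(x>r)\preceq(\log r)^{-1-\gamma}$ for $r\ge2$.
\item If $\pi(x>r)\asymp(\log r)^{-a}$ for $r\ge2$, then ${\rm MSE}^*_n$ has exactly the order of the right-hand side of \eqref{eq:rate}.
\end{enumerate}
\end{thm}

For $t_k=k(k+1)/2$ the exponent in (a) is $3/2$.

We turn to unbounded integrands. Part (a) below shows that the untruncated estimator needs some moment condition along the process. Part (b) concerns the logarithm, and part (c) the dependence on $\Gamma$ and $m$ in Theorem~\ref{thm:main}.

\begin{prop}\label{prop:sharp}
Each of the following occurs for some $\pi$-invariant kernels with $\tau_1<1$ and some $h$ with $\norm h_\rho\le1$, where $\pi$ has a finite first moment.
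\begin{enumerate}[(a)]
\item The target is a point mass and the chain is non-adaptive with deterministic $X_0$, but $\E|\hpi_n(h)-\pi(h)|^2\to\infty$.
\item Let $\psi\colon[0,\infty)\to[1,\infty)$ with $\psi(t)=o(\log t)$ as $t\to\infty$ be given. The chain is non-adaptive with deterministic $X_0$, and
\[
\pi\big(h^2\psi(|h|)\big)+\sup_j\E\big[h(X_j)^2\psi(|h(X_j)|)\big]<\infty,
\]
but $n\Var\hpi_n(h)\to\infty$ and $n\Var\hpi_n(h_n)\to\infty$.
\item Let $\lambda\in[1/2,1)$ and a schedule with $n_k\to\infty$ be given. We have $\tau_1=\lambda$, $\Gamma=1/(1-\lambda)$ and $\mu^2=\kappa_n=1/4$, and for every large $n$ some AIR process satisfies
\[
\norm{\hpi_n(h)-\pi(h)}_2\ge\frac1{40}\Big(\sqrt{\frac\Gamma n}+\frac{\Gamma m}n\Big).
\]
\end{enumerate}
\end{prop}

\subsection{Application to classical adaptive MCMC}

We return to Example~\ref{ex:V}. The bound in \cite[Theorem 1]{CLR18} is for $|h|\le V^{1/2}$, and the Lyapunov criterion \cite[Proposition 2.10]{HR26} leads to the same growth restriction. We can allow $|h|\le V$.

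\begin{prop}
Let $V\colon\cX\to[1,\infty)$ be lower semi-continuous with $\pi(V)<\infty$. Let all $K_z$ be $\pi$-invariant and suppose that, for some $C_V<\infty$ and $r\in(0,1)$,
\[
\sup_{|f|\le V}|K_z^df(x)-\pi(f)|\le C_Vr^dV(x),\qquad z\in\cZ,\ x\in\cX,\ d\in\N .
\]
Let $n_k\to\infty$, $m\preceq\sqrt n$ and $X_0=x_0$. If $|h|\le V$ and $\pi(h^2\log(e+|h|))<\infty$, then, uniformly over all adaptation rules,
\[
\E|\hpi_n(h_n)-\pi(h)|^2\preceq n^{-1}\quad\text{and}\quad\E|\hpi_n(h)-\pi(h)|\preceq n^{-1/2}.
\]
\end{prop}
\begin{proof}
We use the metric $\rho(x,y)=(V(x)+V(y))\mathbf 1_{\{x\ne y\}}$, as in \cite{HM11,HLRR}. The maximal coupling shows that $W(\nu,\nu')\le\int V\,\d|\nu-\nu'|$, so $\tau_d\le C_Vr^d$. Moreover, $\norm h_\rho\le1$ and $\ecc_z(x_0)\le V(x_0)+\pi(V)$. Corollary~\ref{cor:trunc} applies.
\end{proof}

\section{Doubly intractable problems}\label{sec:doubly}

We consider the setting of \cite[Section 4]{HR26}. Given a prior $\nu$, data $\bar y$ and a function $g>0$, the posterior is
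\[
\pi(\d x)\propto\frac{g(\bar y,x)}{z^*(x)}\,\nu(\d x),\qquad z^*(x)=\E\, g(Y,x).
\]
Here $Y$ can be simulated, but $z^*$ cannot be evaluated. Replacing $z^*$ by a positive function $z$ defines $\pi_z$. At time $t_k=k(k+1)/2$ the algorithm sets
\[
Z_{t_k}(x)=\frac1{N_k}\sum_{i=1}^{N_k}g(Y_{k,i},x),
\]
where $Y_{k,1},\dots,Y_{k,N_k}$ are independent copies of $Y$. A step in epoch $k$ needs of order $N_k$ evaluations of $g$, so $n$ steps have cost of order $\sum_{k=1}^mL_kN_k$.

In \cite{HR26} the samples are reused, that is, $Y_{k,i}=Y_i$. Under their Assumption 4.1, Proposition 4.2 there shows that
\begin{equation}\label{eq:W}
\E\, W(\pi_{Z_{t_k}},\pi)^2\preceq1/N_k .
\end{equation}
Their best cost bound for mean squared error $\varepsilon$ is of order $\varepsilon^{-2}\log^2(1/\varepsilon)$, see \cite[Corollary 4.5]{HR26}. Unlike $B(m)$, the quantity $\bias_n(h)$ allows errors from different epochs to cancel. We exploit this by drawing new samples in each epoch, as noisy MCMC methods do in each step \cite{AFEB16}.

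\begin{prop}
Let $\norm h_\rho\le1$ and suppose that $\mu$ and $\Sigma_n$ in Theorem~\ref{thm:main} are bounded in $n$, as is the case under metric regularity. In both cases below, $\E|\hpi_n(h)-\pi(h)|^2\preceq1/n$.
\begin{enumerate}[(a)]
\item Let \eqref{eq:W} hold and $N_k\asymp(k+1)^2$. Then mean squared error $\varepsilon\in(0,1)$ is reached at cost $\preceq\varepsilon^{-2}$.
\item Let all $Y_{k,i}$ be independent and $N_k=k+1$. Assume that $\omega^{-1}\le g(y,x)/z^*(x)\le\omega$ for all $x,y$ and some $\omega<\infty$. Then mean squared error $\varepsilon\in(0,1)$ is reached at cost $\preceq\varepsilon^{-3/2}$.
\end{enumerate}
\end{prop}
\begin{proof}
The cost of $n$ steps is $\preceq m^4\preceq n^2$ in (a) and $\preceq m^3\preceq n^{3/2}$ in (b). Put $b_k=\pi_{Z_{t_k}}(h)-\pi(h)$. By Theorem~\ref{thm:main} it suffices to show that
\[
n\bias_n(h)=\Big\Vert\sum_{k=1}^mL_kb_k\Big\Vert_2\preceq m .
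\]
In (a) this follows from $L_k\norm{b_k}_2\preceq1$ and the triangle inequality.

For (b) let $\bar h=h-\pi(h)$, $U=Z_{t_k}/z^*$ and $\Delta=1/U-1$. At each $x$ we have $U\in[\omega^{-1},\omega]$, $\E U=1$ and $\Var U\le\omega/N_k$. Hence
\[
0\le\E\Delta=\E\frac{(U-1)^2}{U}\le\frac{\omega^2}{N_k},\qquad \E\Delta^2\le\frac{\omega^3}{N_k}.
\]
The density of $\pi_{Z_{t_k}}$ with respect to $\pi$ is $(1+\Delta)/(1+\pi(\Delta))\ge\omega^{-2}$. This gives $\pi(|\bar h|)\le2\omega^2\mu$ and
\[
b_k=\frac{\pi(\bar h\Delta)}{1+\pi(\Delta)}=\pi(\bar h\Delta)-b_k\,\pi(\Delta).
\]
From the first expression, $1+\pi(\Delta)\ge\omega^{-1}$ and Minkowski's integral inequality we get $\norm{b_k}_2\le\omega^{5/2}\pi(|\bar h|)N_k^{-1/2}$. The second expression and the Cauchy--Schwarz inequality then give $|\E b_k|\le(\omega^2+\omega^4)\pi(|\bar h|)/N_k$. Since the $b_k$ are independent,
\[
\Big\Vert\sum_{k=1}^mL_kb_k\Big\Vert_2\le\sum_{k=1}^mL_k|\E b_k|+\Big(\sum_{k=1}^mL_k^2\,\E b_k^2\Big)^{1/2}\preceq m.\qedhere
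\]
\end{proof}

For the algorithm in (b), combining \eqref{eq:HR} with \eqref{eq:W} gives only the rate $n^{-1/2}$. The bounded ratio in (b) is an additional assumption. Our comparison is within this class of AIR algorithms and does not concern methods such as \cite{MGM06}, which use exact draws from the model.

\appendix

\section{Proofs of the upper bounds}\label{app:A}

We treat both theorems together, with $R=\infty$ for Theorem~\ref{thm:main}. Let $\phi(r)=\min\{r,R\}$, which is non-decreasing and subadditive. In both cases $|h(x)-h(y)|\le\phi(\rho(x,y))$, and $D_1,D_2$ are finite.

Fix $n$ and write $\cG_k=\cF_{t_k}$, $\nu_k=\pi_{Z_{t_k}}$ and $|x|=\rho(X_0,x)$. For $1\le j\le n$ let $k(j)$ be the index with $j\in I_{k(j)}$. For $k=k(j)$ and $0\le l\le k$ define
\begin{align*}
\theta_{l,j}&=c_0^2\lambda^{j-t_k}\prod_{r=l}^{k-1}\tau_{n_r},&
y_{l,j}&=\phi(\theta_{l,j}|X_{t_l}|),\\
e_j&=\int_\cX\phi\big(\theta_{k,j}\,\rho(X_{t_k},y)\big)\,\nu_k(\d y),&
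q_j&=\sum_{r=0}^{k}w_{r,j-t_r}+\sum_{r=0}^{k-1}w_{r,j-t_{r+1}} .
\end{align*}
Note that $\theta_{l,j}\le c\lambda^{j-t_l}$ and $y_{0,j}=0$. The variable $e_j$ measures how far $X_j$ is from stationarity, given the start of its epoch. Indeed, Lemma~\ref{lem:smooth} shows that
\begin{equation}\label{eq:e}
\big|\E[f(X_j)\mid\cG_{k(j)}]-\nu_{k(j)}(f)\big|\le e_j
\end{equation}
whenever $|f(x)-f(y)|\le\phi(\rho(x,y))$. Here $f$ may depend on $Z_j$.

The first lemma takes the place of metric regularity.

\begin{lem}\label{lem:prop}
\begin{enumerate}[(a)]
\item For $0\le l\le k(j)$ we have
\[
\E[e_j\mid\cG_l]\le y_{l,j}+\E[q_j\mid\cG_l].
\]
Moreover, $\sum_{j=1}^n\E e_j\le\Vert\sum_{j=1}^nq_j\Vert_2\le2D_1$.
\item For any non-negative numbers $u_0,u_1,\dots$,
\[
\sum_{1\le i\le j\le n}u_{j-i}\,\E y_{k(i),j}\le2\sum_{r=0}^m\sum_{d=0}^n(u_0+\dots+u_d)\,\E w_{r,d}.
\]
\end{enumerate}
\end{lem}
\begin{proof}
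Let $r<k(j)$. Given $\cG_r$, the state $X_{t_{r+1}}$ has law $K_{Z_{t_r}}^{n_r}(X_{t_r},\cdot)$, and $X_0$ is known. Apply Lemma~\ref{lem:smooth} to $f=\phi(\theta_{r+1,j}|\cdot|)$ with $s=\theta_{r+1,j}$. Since $\theta_{r+1,j}\tau_{n_r}=\theta_{r,j}$ and $\rho(x,y)\le|x|+|y|$,
\begin{align}
\E[y_{r+1,j}\mid\cG_r]&\le\nu_r(f)+\int_\cX\phi\big(\theta_{r,j}\rho(X_{t_r},y)\big)\,\nu_r(\d y)\notag\\
&\le w_{r,j-t_{r+1}}+y_{r,j}+w_{r,j-t_r}.\label{eq:step}
\end{align}
The same triangle inequality gives
\begin{equation}\label{eq:last}
e_j\le y_{k(j),j}+w_{k(j),j-t_{k(j)}}.
\end{equation}
Starting from \eqref{eq:last} and iterating \eqref{eq:step} down to $r=l$ proves the first claim in (a). Taking $l=0$ gives $\E e_j\le\E q_j$. Each $w_{r,d}$ occurs at most twice in $\sum_jq_j$, which completes (a).

For (b), iterate \eqref{eq:step} from $r=k(i)-1$ down to $r=0$. As $w_{r,d}$ is non-increasing in $d$,
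\[
\E y_{k(i),j}\le2\sum_{r\colon t_{r+1}\le i}\E w_{r,j-t_{r+1}} .
\]
Multiply by $u_{j-i}$ and sum. For fixed $r$ and $d=j-t_{r+1}$, the difference $j-i$ runs through $0,\dots,d$.
\end{proof}

Next we split the error into a martingale part and an adaptation part. Let $S_k=\sum_{j\in I_k}\xi_j$ and $a_k=\E[S_k\mid\cG_k]$. Then
\[
n\big(\hpi_n(h)-\bar\pi_n(h)\big)=M+A,\qquad M=\sum_{k=1}^m(S_k-a_k),\quad A=\sum_{k=1}^ma_k .
\]
For $1\le i\le j\le n$ put
\[
\zeta_j=\big|\E[\xi_j\mid\cG_{k(j)}]\big|,\qquad \eta_{i,j}=\min\big\{y_{k(i),j},\ \E[\,|\xi_j|\mid\cG_{k(i)}]\big\}.
\]
By \eqref{eq:e} we have $\zeta_j\le e_j$.

\begin{lem}\label{lem:dec}
Let $\xi_1,\dots,\xi_n$ be square integrable and $T=\sum_{1\le i\le j\le n}\E[\zeta_i\eta_{i,j}]$. Then
\[
\E M^2=\sum_{k=1}^m\big(\E S_k^2-\E a_k^2\big)\qquad\text{and}\qquad\norm A_2\le4D_1+\sqrt{2T}.
\]
\end{lem}
\begin{proof}
The sum $S_k$ is $\cG_{k+1}$-measurable. So the $S_k-a_k$ are martingale differences, which gives the identity.

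Let $\bar A=\sum_{j=1}^n\zeta_j$. Then $|A|\le\bar A$ and $\Vert\bar A\Vert_2<\infty$. For $i\le j$, the conditional expectation $\E[\zeta_j\mid\cG_{k(i)}]$ is at most $\E[\,|\xi_j|\mid\cG_{k(i)}]$. By Lemma~\ref{lem:prop}(a) it is also at most $y_{k(i),j}+\E[q_j\mid\cG_{k(i)}]$. Therefore
\[
\E[\zeta_j\mid\cG_{k(i)}]\le\eta_{i,j}+\E[q_j\mid\cG_{k(i)}].
\]
Since $\zeta_i$ is $\cG_{k(i)}$-measurable,
\[
\E\bar A^2\le2\sum_{i\le j}\E[\zeta_i\zeta_j]\le2T+2\,\E\Big[\bar A\sum_{j=1}^nq_j\Big]\le2T+4D_1\Vert\bar A\Vert_2 .
\]
Solving this quadratic inequality proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\Sigma_n<\infty$. Then the $\xi_j$ are square integrable, because $|\xi_j|\le\ecc_{Z_j}(X_j)$ and $t^2\le\Psi(t)$. By the triangle inequality it suffices to prove
\begin{equation}\label{eq:goal}
\norm M_2+\norm A_2\le5\sqrt{n\Gamma\Sigma_n}+8(m+1)\Gamma\mu .
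\end{equation}
For $i\le j$ in the same epoch let $b_{i,j}=|\E[\xi_j\mid\cF_i]|$. Lemmas~\ref{lem:smooth} and \ref{lem:dec} give
\begin{equation}\label{eq:M}
b_{i,j}\le\tau_{j-i}\ecc_{Z_i}(X_i),\qquad \E M^2\le2\sum_{i\le j,\ k(i)=k(j)}\E\big[|\xi_i|\,b_{i,j}\big].
\end{equation}

\textbf{The case $\kappa_n\le\cE_n$.} By \eqref{eq:M} we have $\E M^2\le2n\Gamma_0\kappa_n$, where $\Gamma_0=\sum_d\tau_d\le\Gamma$. Also $|a_k|\le\Gamma_0\ecc_{Z_{t_k}}(X_{t_k})$. These two bounds need only $\kappa_n<\infty$, and they yield the estimate used in Remark~\ref{rem:compare},
\begin{equation}\label{eq:simple}
\norm{\hpi_n(h)-\bar\pi_n(h)}_2\le\sqrt{\frac{2\Gamma_0\kappa_n}{n}}+\frac{m\Gamma_0\sqrt{\kappa_n}}{n}.
\end{equation}
To obtain \eqref{eq:goal}, note that $|X_{t_k}|\le\ecc_{Z_{t_k}}(X_{t_k})+\ecc_{Z_{t_k}}(X_0)$. Thus $\norm{\eta_{i,j}}_2\le c\lambda^{j-i}(\sqrt{\kappa_n}+\mu)$. Together with $\norm{\zeta_i}_2\le\sqrt{\kappa_n}$ this gives
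\[
T\le n\Gamma(\kappa_n+\mu\sqrt{\kappa_n})\le\tfrac32n\Gamma\Sigma_n .
\]
Now \eqref{eq:goal} follows from Lemma~\ref{lem:dec}, \eqref{eq:D} and $\sqrt2+\sqrt3\le5$.

\textbf{The case $\cE_n<\kappa_n$.} The function $\ecc_z$ is $1$-Lipschitz and satisfies $\pi_z(\ecc_z)\le2\ecc_z(X_0)$. By \eqref{eq:e}, Lemma~\ref{lem:prop}(a) and \eqref{eq:D},
\[
\sum_{i=1}^n\E\ecc_{Z_i}(X_i)\le2n\mu+2(m+1)\Gamma\mu .
\]
Apply Lemma~\ref{lem:cov} to each term of the sum in \eqref{eq:M}, with $d=j-i$, $U=|\xi_i|$, $U'=|\xi_j|$ and $\mathcal A=\cF_i$. Since $\sum_d\tau_ds_d\le2\Gamma\mu$ and $\sum_d\chi_d\le\Gamma\Psi$,
\[
\E M^2\le4\Gamma\mu\sum_{i=1}^n\E\ecc_{Z_i}(X_i)+4n\Gamma\cE_n\le8n\Gamma\Sigma_n+8(m+1)\Gamma^2\mu^2 .
\]
Apply the same lemma to $\E[\zeta_i\eta_{i,j}]$, now with $\mathcal A=\cG_{k(i)}$. Using Lemma~\ref{lem:prop}(b) and $\E w_{r,d}\le c\lambda^d\mu$, we get
\begin{align*}
T&\le\sum_{i\le j}s_{j-i}\,\E y_{k(i),j}+2n\Gamma\cE_n\\
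&\le2(m+1)\Gamma\mu\sum_{d\ge0}\lambda^ds_d+2n\Gamma\cE_n
\le4(m+1)\Gamma^2\mu^2+2n\Gamma\Sigma_n .
\end{align*}
By Lemma~\ref{lem:dec} and \eqref{eq:D},
\[
\norm M_2+\norm A_2\le(\sqrt8+2)\sqrt{n\Gamma\Sigma_n}+\big(4(m+1)+2\sqrt{8(m+1)}\big)\Gamma\mu .
\]
As $m\ge1$, we have $\sqrt{8(m+1)}\le2(m+1)$, and \eqref{eq:goal} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
Here $|\xi_j|\le R$ and $\zeta_j\le R$.

\textbf{The adaptation part.} Lemma~\ref{lem:prop}(b) with $u_d=1$ gives $\sum_{i\le j}\E y_{k(i),j}\le2D_2$. Hence $T\le2RD_2$ and
\begin{equation}\label{eq:A}
\norm A_2\le4D_1+2\sqrt{RD_2}.
\end{equation}
Exactly $j-t_{k(j)}+1$ indices $i\le j$ satisfy $k(i)=k(j)$. So \eqref{eq:last} implies
\[
J:=\sum_{j=1}^n(j-t_{k(j)}+1)\,\E e_j\le2D_2+D_2=3D_2 .
\]
Since $a_k^2\le2\sum_{i\le j;\ i,j\in I_k}\zeta_i\zeta_j$ and $\zeta_i\zeta_j\le Re_j$, we also have
\begin{equation}\label{eq:a}
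\sum_{k=1}^m\E a_k^2\le2RJ\le6RD_2 .
\end{equation}

\textbf{Comparison with a stationary chain.} Fix $1\le k\le m$ and condition on $\cG_k$. Write $z=Z_{t_k}$, $K=K_z$, $x=X_{t_k}$, $\bar h=h-\nu_k(h)$ and $F_d=\bar h\,K^d\bar h$. With $\epsilon_0=1$ and $\epsilon_d=2$ for $d\ge1$,
\[
\E[S_k^2\mid\cG_k]=\sum_{i+d<L_k}\epsilon_d\,K^iF_d(x),\qquad v_z(L_k)=\sum_{i+d<L_k}\epsilon_d\,\nu_k(F_d),
\]
where $i,d\ge0$. Lemma~\ref{lem:smooth} and subadditivity give $\nu_k(|K^d\bar h|)\le2w_{k,d}$. Thus $v_z(L_k)\le4RL_k\sum_{d\le n}w_{k,d}$, which proves the bound on $\sigma_n^2$.

For all $x',y'\in\cX$, again by Lemma~\ref{lem:smooth},
\[
|F_d(x')-F_d(y')|\le R\,\phi(\tau_d\rho(x',y'))+\phi(\rho(x',y'))\,|K^d\bar h(y')| .
\]
Both factors of the last product are at most $R$. Integrate this inequality against an optimal coupling of $K^i(x,\cdot)$ and $K^i(y,\cdot)$. Jensen's inequality yields
\[
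|K^iF_d(x)-K^iF_d(y)|\le R\,\phi(\tau_i\tau_d\rho(x,y))+R\min\big\{\phi(\tau_i\rho(x,y)),\,K^i|K^d\bar h|(y)\big\}.
\]
Now integrate with respect to $\nu_k(\d y)$. By invariance and $\tau_i\tau_d\le c_0^2\lambda^{i+d}$,
\[
|K^iF_d(x)-\nu_k(F_d)|\le R\,e_{t_k+i+d}+R\min\{e_{t_k+i},\,2w_{k,d}\}.
\]
We sum over $i+d<L_k$, bounding the minimum by its first entry if $d\le i$ and by its second entry otherwise. This gives
\[
\big|\E[S_k^2\mid\cG_k]-v_z(L_k)\big|\le4R\sum_{j\in I_k}(j-t_k+1)e_j+4R\sum_{d=0}^nd\,w_{k,d}.
\]

\textbf{Conclusion.} Taking expectations and summing over $k$, we find
\[
\Big|\sum_{k=1}^m\E S_k^2-n\sigma_n^2\Big|\le4R(J+D_2)\le16RD_2 .
\]
With Lemma~\ref{lem:dec} and \eqref{eq:a} it follows that $|\E M^2-n\sigma_n^2|\le22RD_2$. Hence $\big|\norm M_2-\sqrt n\,\sigma_n\big|\le\sqrt{22RD_2}$. Adding \eqref{eq:A} and using $\sqrt{22}+2\le7$ completes the proof.
\end{proof}

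\begin{proof}[Proof of Corollary~\ref{cor:trunc}]
Fix a positive $\mu\ge\sup_z\ecc_z(x_0)$ and apply Theorem~\ref{thm:bounded} to $h_n$ with $R=2\sqrt n$. By \eqref{eq:D} and $m\preceq\sqrt n$ we have $4D_1+7\sqrt{RD_2}\preceq\sqrt n$.

To bound $\sigma_n$, let $\bar h_n=h_n-\pi_z(h_n)$. Lemma~\ref{lem:smooth} gives $\pi_z(|K_z^d\bar h_n|)\le2\tau_d\mu$. Lemma~\ref{lem:cov}, applied to the stationary chain at times $0$ and $d$, then shows that
\[
v_z(L)\le2L\sum_{d\ge0}\pi_z\big(|\bar h_n|\,|K_z^d\bar h_n|\big)\le2L\Gamma\big(4\mu^2+2\pi_z(\Psi(|\bar h_n|))\big).
\]
Since $|\bar h_n|\le|h|+\pi_z(|h|)$, the last integral is bounded in $z$ and $n$. Thus $\sigma_n\preceq1$ and $\norm{\hpi_n(h_n)-\bar\pi_n(h_n)}_2\preceq n^{-1/2}$.

The function $f=|h-h_n|=(|h|-\sqrt n)_+$ is $1$-Lipschitz and satisfies $\pi_z(f)\le\pi_z(h^2)/\sqrt n$. Hence $|\bar\pi_n(h_n)-\bar\pi_n(h)|\preceq n^{-1/2}$, which proves the first bound. For the second, use \eqref{eq:e}, Lemma~\ref{lem:prop}(a) and \eqref{eq:D} with $R=\infty$ to get
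\[
\E|\hpi_n(h)-\hpi_n(h_n)|\le\E\hpi_n(f)\le\sup_z\pi_z(f)+\frac{2(m+1)\Gamma\mu}{n}\preceq n^{-1/2}.\qedhere
\]
\end{proof}

\section{Proofs of Section \ref{sec:sharp}}\label{app:B}

It is well known that choosing the kernel according to the current state can create a bias, see e.g.~\cite{RR07}. We combine independent sampling, which reaches the tails quickly, with a max-autoregressive chain \cite{Alp89}, which leaves them slowly.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $F(t)=p_0+\dots+p_t$. The ratio $F(t)/F(t+1)=1-p_{t+1}/F(t+1)$ is non-decreasing and tends to one. It is therefore the distribution function of an $\N_0$-valued random variable $H$. Let $K_0(x,\cdot)=\pi$ and let $K_1(x,\cdot)$ be the law of $\max\{x/2,2^H\}$. Then
\[
\pi K_1(\{x\le2^t\})=F(t+1)\,\Prob(H\le t)=F(t),
\]
so $K_1$ is $\pi$-invariant. Using the same $H$ for two starting points shows that $\tau_1\le1/2$. Put $\bar h=h-\pi(h)=p_0-\mathbf 1_{\{x=1\}}$. Fix $n$. We give one adaptation rule for each term of \eqref{eq:lower}.

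\textbf{First rule.} Always use $K_0$. The mean squared error is $p_0(1-p_0)/n$.

\textbf{Second rule.} Use $K_0$ in all even epochs, so that $X_{t_k}\sim\pi$ for odd $k$. For odd $k\le m$ let $l_k=\min\{t_{k+1},n\}-t_k$ and $u_k=\sum_{d=1}^{l_k}K_1^d\bar h$. In epoch $k$ use $K_1$ if $u_k(X_{t_k})<0$, and $K_0$ otherwise. A state drawn from $K_0$ contributes zero in expectation, so
\begin{equation}\label{eq:rule2}
\E\sum_{j=1}^n\bar h(X_j)=-\sum_{k\le m\text{ odd}}\pi\big(\max\{-u_k,0\}\big).
\end{equation}
We have $K_1^d(1,\{1\})=\prod_{i=0}^{d-1}\Prob(H\le i)=p_0/F(d)$. Hence $K_1^d\bar h(1)\le-p_0(1-F(d))$. There are $\lfloor m/2\rfloor$ odd $k<m$, and each has $l_k\ge1$. The bias of $\hpi_n(h)$ is thus at least $p_0^2(1-F(1))\lfloor m/2\rfloor/n$ in absolute value.

\textbf{Third rule.} Use $K_0$ until the first $k\ge1$ with $X_{t_k}>2^n$, and $K_1$ from then on. Let $n'=\lceil p_0n/2\rceil$. The switch occurs at a time $t_k\le n'$ with probability
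\[
1-F(n)^{m(n')}\ge\tfrac12\min\{1,\,m(n')(1-F(n))\}.
\]
Under $K_1$ the state decreases by at most a factor of two per step. On this event we therefore have $X_j>1$ for $n'\le j\le n$. So $\hpi_n(h)\ge1-p_0/2$, while $\pi(h)=1-p_0$. Since $m(n')\asymp m$, the mean squared error is $\succeq\min\{1,m\,\pi(x>2^n)\}$.

The three rules together prove \eqref{eq:lower}. This gives the necessity in (a) and the lower bound in (b). The converse statements follow from Corollary~\ref{cor:tails}, with $a=1+\gamma$ in the case of (a).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
(a) On $[0,\infty)$ with the Euclidean metric let $K(x,\cdot)=\frac14\delta_{3x}+\frac34\delta_0$, $h(x)=x$ and $X_0=1$. Then $\tau_1=3/4$, $\pi=\delta_0$ and $\E\hpi_n(h)^2\ge n^{-2}\E X_n^2=n^{-2}(9/4)^n$.

(b) We use a renewal chain, in the spirit of the counterexamples to the central limit theorem in \cite{DMR94,Hag05}. Choose an infinite set $\mathcal N\subset\N$ with $\sum_{N\in\mathcal N}\psi(4^N)/N<\infty$. Let
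\[
\cX=\{o\}\cup\{(N,i)\colon N\in\mathcal N,\ 1\le i\le N\}
\]
carry the discrete topology. From $o$ the chain jumps to $(N,N)$ with probability $\alpha_N=16^{-N}N^{-2}$, and otherwise stays at $o$. From $(N,i)$ it moves to $(N,i-1)$, where $(N,0)$ means $o$. The invariant distribution satisfies $\pi(\{(N,i)\})=\pi(\{o\})\alpha_N$. Let $X_0=o$ and
\[
V(o)=h(o)=0,\qquad V(N,i)=4^N2^i,\qquad h(N,i)=4^N .
\]
We use the metric $\rho(x,y)=(V(x)+V(y))\mathbf 1_{\{x\ne y\}}$, for which $\norm h_\rho\le1$ and $\ecc(o)=\pi(V)\le2$. We have $KV(o)\le1$, while $KV\le V/2$ and $V\ge8$ away from $o$. So for $x\ne y$,
\[
W(K(x,\cdot),K(y,\cdot))\le KV(x)+KV(y)\le\tfrac58\rho(x,y).
\]
Both $\pi$ and the law of $X_j$ give $(N,i)$ mass at most $\alpha_N$. Hence the integrals of $h^2\psi(h)$ with respect to them are at most $\sum_{N\in\mathcal N}\psi(4^N)/N$. It also follows that $\Prob(X_j=o)\ge1/2$ for all $j$.

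Let $f$ be $h$ or $h_n$, and $u_L=\sum_{d<L}(K^df-\pi(f))$. The centered sum $\sum_{j=1}^n(f(X_j)-\E f(X_j))$ equals the sum of the martingale differences $u_{n-j}(X_{j+1})-Ku_{n-j}(X_j)$, $0\le j<n$. We keep only their conditional variances on $\{X_j=o\}$ and use $K(o,\{o\})\ge1/2$. This gives
\[
n\Var\hpi_n(f)\ge\frac1{4n}\sum_{L=1}^n\ \sum_{N\in\mathcal N}\alpha_N\big(u_L(N,N)-u_L(o)\big)^2 .
\]
Fix $N$. For $L>N$ and $\sqrt n\ge4^N$ we have $u_L(N,N)=N(4^N-\pi(f))+u_{L-N}(o)$. By Lemma~\ref{lem:smooth}, $|u_L(o)-u_{L-N}(o)|\le2N(5/8)^{L-N}$. So $u_L(N,N)-u_L(o)\to N(4^N-\pi(h))$ as $n\to\infty$, uniformly in $n/2\le L\le n$. Fatou's lemma yields
\[
\liminf_{n\to\infty}n\Var\hpi_n(f)\ge\frac18\sum_{N\in\mathcal N}16^{-N}(4^N-\pi(h))^2=\infty .
\]

(c) Let $\cX=\{0,1\}$ with $\rho(0,1)=1$, let $\pi$ be uniform and $h(x)=x$. Put $K_0(x,\cdot)=\pi$ and $K_1(x,\cdot)=\lambda\delta_x+(1-\lambda)\pi$. All eccentricities equal $1/2$. For the stationary chain with kernel $K_1$,
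\[
n\Var\hpi_n(h)\to\frac{1+\lambda}{4(1-\lambda)}\ge\frac\Gamma4 .
\]
Now apply the second rule from the previous proof. Here $\pi(\max\{-u_k,0\})=\frac14\sum_{d=1}^{l_k}\lambda^d$. By \eqref{eq:rule2} and $n_k\to\infty$,
\[
\frac nm\,|\E\hpi_n(h)-\pi(h)|\to\frac{\lambda\Gamma}8\ge\frac\Gamma{16}.
\]
For large $n$, the worse of these two processes satisfies the claimed bound.
\end{proof}

\end{document}
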